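# A Second-Moment Proof of the Similarity of HITS and INDEGREE

Claude

*Autonomous unpublished manuscript*

## Abstract

Donato, Leonardi and Tsaparas [5] proved that, under two assumptions, the HITS algorithm and the INDEGREE heuristic return nearly the same weights on a random product graph. Their proof uses a norm bound for random matrices, an eigenvector perturbation theorem, and Chernoff bounds. We give a short, self-contained proof that needs none of these. Both algorithms are least-squares fits to a table of counts, and the variance of each count is at most its mean. The argument gives an explicit bound on the mean squared distance between the two outputs, and it shows that the second assumption can be dropped. It also yields the stability of HITS. Finally, we show that the order of growth in the remaining assumption cannot be lowered.

## 1 Introduction

A Link Analysis Ranking (LAR) algorithm assigns authority weights to the nodes of a directed graph. The simplest one, INDEGREE, counts incoming links. Kleinberg's HITS algorithm [7] computes a principal eigenvector of the co-citation matrix. In the worst case the two can disagree badly [2], so one would like to know when they agree on typical inputs.

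Donato, Leonardi and Tsaparas [5] studied this question in the *product model* of Azar et al. [1]. The model is specified by two vectors $h,a\in[0,1]^n$, and each link $i\to j$ appears independently with probability $h_ia_j$. Their main result [5, Theorem 5] states that, with probability $1-o(1)$, the normalized outputs of HITS and INDEGREE are at Euclidean distance $o(1)$, provided that the following two assumptions hold.

**Assumption 1.** $\|h\|_2\,\|a\|_2=\omega(\sqrt n)$.

**Assumption 2.** $\|h\|_1\,\|a\|_2=\omega(\sqrt n\,\ln n)$.

The proof in [5] has three parts. A random matrix theorem bounds the spectral norm of the centered adjacency matrix. Stewart's perturbation theorem turns this into a bound on singular vectors. A separate Chernoff argument, which divides the nodes by expected degree, controls the in-degrees.

**Our contribution.** We replace all three parts by one elementary argument, used once for each algorithm. INDEGREE fits a vector to the in-degrees, and HITS fits a rank-one matrix to the co-citation counts. By the triangle inequality, the error of a best fit is at most twice the noise in the data. We bound the noise by adding up variances. The outcome is that the outputs $x$ of HITS and $w$ of INDEGREE satisfy

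$$
\mathbb E\,\|x-w\|_2^2\;\le\;\frac{32\,n}{\|h\|_2^2\,\|a\|_2^2}.
$$

This gives the theorem of [5] under Assumption 1 alone. The proof occupies Sections 4.1–4.3. It estimates no spectral norm and no eigenvalue gap, and the only tail bound it uses is Markov's inequality.

The later sections contain two by-products, neither of which is needed for the main theorem. HITS is stable under $o(\|h\|_2^2\|a\|_2^2)$ link changes, where [5] allows a constant number. Also, similarity fails for the Zipfian graphs of [5] when the power law exponent is below 3, a case left open there.

## 2 Related Work

### 2.1 Theoretical study of LAR algorithms

The notions of similarity and stability come from Borodin et al. [2], and their versions for random graphs come from [5]. Azar et al. [1] showed that HITS approximately recovers $a$ in the product model under suitable conditions. From [5] we keep the plan of comparing each algorithm with an ideal algorithm, LATENT, that outputs $a$.

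Ding et al. [3] related HITS to in-degrees through an average-case analysis, in which the expected co-citation matrix is a rank-one matrix plus a diagonal one. The same decomposition appears below. More recent comparisons of eigenvectors with degrees include Dionigi et al. [4], for undirected Chung–Lu graphs whose expected degrees are all of the same order, and Puravankara and Veetil [8], for degree-preserving rewirings. Both rely on spectral norm bounds and perturbation theory.

### 2.2 Eigenvectors of random graphs

We take from Rohe, Chatterjee and Yu [9] the idea of squaring the matrix of a random graph so that it concentrates in the Frobenius norm. The work closest to ours in technique is that of Sussman et al. [10, Proposition 2 and Corollary 3]. For a directed adjacency matrix $W$ with mean $M$, they apply Hoeffding's inequality to each entry and obtain

$$
\|W^TW-M^TM\|_F\le\sqrt3\,n^{3/2}\sqrt{\log n}.
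$$

They then invoke the Davis–Kahan theorem. In the product model this bound gives convergence only when $\|h\|_2\|a\|_2=\omega(n^{3/4}\log^{1/4}n)$. Bounding each variance by the corresponding mean is what allows us to reach $\omega(\sqrt n)$, with no logarithmic loss.

Our Lemma 1 is a standard observation about least squares, used for instance in the clustering step of [10]. Inequality (3), which we derive from it, is a rank-one bound of Davis–Kahan type. Deriving such bounds from the maximizing property of an eigenvector is also a known idea; see Vu and Lei [11, Lemma 4.2 and Corollary 4.1]. We claim no novelty for these tools. Our point is that they suffice for the whole theorem, and we prove everything that we use.

## 3 The theoretical framework

For two vectors, or two matrices, $\langle\cdot,\cdot\rangle$ denotes the sum of the products of corresponding entries, and $\|\cdot\|$ denotes the associated norm. Thus $\|\cdot\|$ is the $L_2$ norm for vectors and the Frobenius norm for matrices.

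### 3.1 The algorithms

Let $W$ be the adjacency matrix of a directed graph on $n$ nodes. Its in-degree vector $d$ and its co-citation matrix $C=W^TW$ have entries

$$
d_j=\sum_i W_{ij},\qquad C_{jl}=\sum_i W_{ij}W_{il}.
$$

INDEGREE outputs $w=d/\|d\|$. HITS outputs the principal eigenvector $x$ of $C$ obtained by power iteration from the all-ones vector. All the iterates are nonnegative, and hence so is $x$. We use only the following properties.

- $w$ is a unit vector that maximizes $\langle d,z\rangle$ over all unit vectors $z$.
- $x$ is a nonnegative unit vector that maximizes $z^TCz=\langle C,zz^T\rangle$ over all unit vectors $z$.

The maximizers need not be unique. On the graph with no links, we let both algorithms output a fixed nonnegative unit vector, so that both properties still hold.

### 3.2 Similarity and stability

The distance used in [2, 5] is $d_2(y,z)=\min_{\gamma_1,\gamma_2\ge1}\|\gamma_1y-\gamma_2z\|$. For unit vectors it equals $\|y-z\|$, because

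$$
\|\gamma_1y-\gamma_2z\|^2=(\gamma_1-\gamma_2)^2+\gamma_1\gamma_2\|y-z\|^2 .
$$

The definitions of [5] therefore take the following form, for a random graph $G$ on $n\to\infty$ nodes.

**Definition 1.** *Two algorithms are $(L_2,d_2)$-similar with high probability if there is a sequence $\varepsilon_n\to0$ such that, with probability $1-o(1)$, their outputs on $G$ are within Euclidean distance $\varepsilon_n$.*

**Definition 2.** *An algorithm is $(L_2,d_2)$-stable with high probability if for each fixed $k$ there is a sequence $\varepsilon_n\to0$ such that, with probability $1-o(1)$, no change of at most $k$ links in $G$ moves the output by more than $\varepsilon_n$.*

## 4 Similarity and stability on product graphs

Let $h,a\in[0,1]^n$. In the class $\mathcal G_n^p(h,a)$ of product graphs, the $n^2$ entries $W_{ij}\in\{0,1\}$ are independent, with $\mathbb E\,W_{ij}=h_ia_j$. Write

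$$
H=\sum_i h_i,\qquad A=\sum_j a_j,\qquad \sigma=\|h\|\,\|a\|,\qquad u=\frac a{\|a\|}.
$$

The vector $u$ is the output of LATENT. Assumption 1 says that $n/\sigma^2\to0$, and we suppose throughout that $\sigma\ge1$. Since all parameters lie in $[0,1]$, and by the Cauchy–Schwarz inequality,

$$
\|h\|^2\le H\le\sqrt n\,\|h\|,\qquad A\le\sqrt n\,\|a\|\le n. \tag{1}
$$

### 4.1 Mathematical tools

Call a random variable a *count* if it is a sum of independent $\{0,1\}$-valued variables. If these have means $p_i$, then the count has variance $\sum_i p_i(1-p_i)\le\sum_i p_i$. So a count $X$ with mean $\mu$ satisfies, for every real $t$,

$$
\mathbb E\,(X-t)^2\le\mu+(\mu-t)^2. \tag{2}
$$

The only other tool is the following lemma, in which $y$ plays the role of the data, $p$ the fit, and $q$ the truth.

**Lemma 1.** *Let $y,p,q$ be vectors, or matrices, with $\|p\|=\|q\|$ and $\langle y,p\rangle\ge\langle y,q\rangle$. Then $\|p-q\|\le2\|y-q\|$.*

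PROOF: Expanding the squares shows that $\|y-p\|\le\|y-q\|$. Hence $\|p-q\|\le\|p-y\|+\|y-q\|\le2\|y-q\|$. □

### 4.2 Similarity of HITS and LATENT

**Lemma 2.** *On the class $\mathcal G_n^p(h,a)$ we have $\mathbb E\,\|x-u\|^2\le12n/\sigma^2$.*

PROOF: Since $x$ and $u$ are nonnegative unit vectors, $c=\langle x,u\rangle$ lies in $[0,1]$, and so

$$
\|x-u\|^2=2-2c\le2-2c^2=\|xx^T-uu^T\|^2 .
$$

By the maximizing property of $x$, Lemma 1 applies with $y=C$, $p=\sigma^2xx^T$ and $q=\sigma^2uu^T$. Thus, for every graph,

$$
\|x-u\|\le\frac{2}{\sigma^2}\,\|C-\sigma^2uu^T\|. \tag{3}
$$

Each entry $C_{jl}$ is a count, because its summands come from different rows of $W$. The corresponding entry of $\sigma^2uu^T$ is $t_{jl}=\|h\|^2a_ja_l$. For $j\ne l$, the mean of $C_{jl}$ is exactly $t_{jl}$. For $j=l$, the mean of $C_{jj}=d_j$ is $Ha_j$, and $0\le t_{jj}\le Ha_j$ by (1). We sum (2) over all entries and then apply (1):

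$$
\begin{aligned}
\mathbb E\,\|C-\sigma^2uu^T\|^2
&\le\sum_{j\ne l}\|h\|^2a_ja_l+\sum_j\left(Ha_j+H^2a_j^2\right)\\
&\le\|h\|^2A^2+HA+H^2\|a\|^2\\
&\le n\sigma^2+n\sigma+n\sigma^2\;\le\;3n\sigma^2 .
\end{aligned} \tag{4}
$$

Squaring (3) and taking expectations gives the lemma. □

### 4.3 Similarity of INDEGREE and LATENT

**Lemma 3.** *On the class $\mathcal G_n^p(h,a)$ we have*

$$
\mathbb E\,\|w-u\|^2\le\frac{4A}{H\|a\|^2}\le\frac{4n}{\sigma^2}.
$$

PROOF: By the maximizing property of $w$, Lemma 1 applies with $y=d$, $p=H\|a\|w$ and $q=H\|a\|u=Ha$. Thus

$$
\|w-u\|\le\frac{2}{H\|a\|}\,\|d-Ha\| .
$$

Each $d_j$ is a count with mean $Ha_j$, so (2) gives $\mathbb E\,\|d-Ha\|^2\le HA$. This proves the first inequality. The second follows from $A\le n$ and $H\ge\|h\|^2$. □

The main theorem now follows.

**Theorem 1.** *On the class $\mathcal G_n^p(h,a)$, the outputs of* HITS *and* INDEGREE *satisfy*

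$$
\mathbb E\,\|x-w\|^2\le\frac{32\,n}{\sigma^2}.
$$

*In particular, under Assumption 1 the two algorithms are $(L_2,d_2)$-similar with high probability.*

PROOF: We have $\|x-w\|^2\le2\|x-u\|^2+2\|w-u\|^2$, so the bound follows from Lemmas 2 and 3. (For $0<\sigma<1$ it is trivial, as $\|x-w\|\le2$.) Let $\varepsilon_n=(n/\sigma^2)^{1/4}$, which tends to $0$ under Assumption 1. Markov's inequality gives

$$
\Pr\big[\|x-w\|>\varepsilon_n\big]\le32\,\varepsilon_n^2=o(1).
$$

□

Theorem 1 contains Theorem 5 of [5], and it covers strictly more cases. For example, let $a$ be the all-ones vector, and let $h$ have $\lceil\sqrt{\ln n}\,\rceil$ entries equal to $1$ and the rest equal to $0$. Then Assumption 1 holds and Assumption 2 does not.

The failure probability above is $o(1)$, which is what the theorem of [5] asserts. The concentration inequalities used there give the rate $O(1/n)$, which we do not claim.

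### 4.4 Stability of HITS

Inequality (3) holds for every graph, including one obtained from $G$ by adversarial changes. This gives a stronger form of the stability theorem [5, Theorem 4].

**Theorem 2.** *Suppose that Assumption 1 holds and that $k=o(\sigma^2)$. With probability $1-o(1)$, the largest displacement of the* HITS *output that can be caused by changing at most $k$ links is $o(1)$. In particular,* HITS *is $(L_2,d_2)$-stable with high probability.*

PROOF: Let the modified graph have adjacency matrix $W+\Delta$, co-citation matrix $C'$, and HITS output $x'$. Both $\|\Delta^T\Delta\|$ and $\|\Delta\Delta^T\|$ are at most $\|\Delta\|^2\le k$. Since $\|WW^T\|=\|W^TW\|$, the Cauchy–Schwarz inequality gives

$$
\|W^T\Delta\|^2=\langle WW^T,\Delta\Delta^T\rangle\le k\|C\|.
$$

Therefore

$$
\|C'-C\|=\|W^T\Delta+\Delta^TW+\Delta^T\Delta\|\le2\sqrt{k\|C\|}+k .
$$

Put $\eta=\|C-\sigma^2uu^T\|/\sigma^2$ and $\kappa=k/\sigma^2$, so that $\|C\|\le\sigma^2(1+\eta)$. Applying (3) to both graphs, we obtain

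$$
\|x-x'\|\le\|x-u\|+\|x'-u\|\le4\eta+4\sqrt{\kappa(1+\eta)}+2\kappa .
$$

The right side does not depend on $\Delta$, and $\kappa\to0$. With $\varepsilon_n$ as in the proof of Theorem 1, inequality (4) and Markov's inequality give $\Pr[\eta>\varepsilon_n]\le3\varepsilon_n^2=o(1)$. □

## 5 Case studies

### 5.1 The Erdős–Rényi model

If $h_i=a_i=\sqrt p$ for all $i$, then $\sigma=np$, and Theorem 1 gives $\mathbb E\,\|x-w\|^2\le32/(np^2)$. This recovers the similarity proved in [5] for $p=\omega(1/\sqrt n)$. In the same range, Theorem 2 allows $o(n^2p^2)$ link changes.

### 5.2 Power law graphs

Section 5.2 of [5] considers hub values $h_i=\Theta(1)$ and Zipfian authority values $a_j=cj^{-\beta}$, with a constant $0<c\le1$. These correspond to a power law with exponent $\alpha=1+1/\beta$. Assumption 1 holds when $\beta\le1/2$, that is, when $\alpha\ge3$. The authors ask whether their results extend to $\alpha<3$. For similarity on these graphs the answer is negative, because the diagonal of $C$ is then too large to be ignored.

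**Proposition 1.** *Let $a$ consist of the first $n$ terms of a fixed square-summable sequence in $[0,1]$ that takes at least three distinct positive values. Let $\|h\|^2=\Theta(n)$. Then Assumption 2 holds and $\sigma=\Theta(\sqrt n)$, but* HITS *and* INDEGREE *are not $(L_2,d_2)$-similar with high probability.*

PROOF: We have $\|a\|=\Theta(1)$, and $H=\Theta(n)$ by (1). This gives the first two claims. For every fixed $m$,

$$
A\le m+\sqrt n\,\Big(\sum_{j>m}a_j^2\Big)^{1/2},
$$

so $A=o(\sqrt n)$. By Lemma 3, $\|w-u\|\to0$ in probability. Suppose that the two algorithms are similar. Then $\|x-u\|\to0$ in probability as well.

The means computed in Lemma 2 give

$$
\bar C:=\mathbb E\,C=\sigma^2uu^T+\operatorname{diag}\big(Ha_j-\|h\|^2a_j^2\big),
\qquad \|\bar C\|\le\sigma^2+H\|a\|=O(n).
$$

By (2), $\mathbb E\,\|C-\bar C\|^2\le\|h\|^2A^2+HA=o(n^2)$. In particular, $\|C\|=O(n)$ with probability $1-o(1)$. Write $Cx=\lambda x$, where $0\le\lambda\le\|C\|$. The vector

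$$
(\bar C-\lambda I)u=(\bar C-C)u+(C-\lambda I)(u-x)
$$

has norm at most $\|\bar C-C\|+2\|C\|\,\|u-x\|$. Hence $\|(\bar C-\lambda I)u\|/n\to0$ in probability.

The $j$-th coordinate of $(\bar C-\lambda I)u/n$ is $f_n(a_j)\,u_j$, where

$$
f_n(t)=\frac{\sigma^2-\lambda+Ht-\|h\|^2t^2}{n}.
$$

For a fixed $j$ with $a_j>0$, the coordinate $u_j$ is bounded away from $0$. So $f_n$ tends to $0$ in probability at three distinct fixed points. The leading coefficient of a quadratic is a fixed linear combination of its values at these points. It follows that $\|h\|^2/n\to0$, a contradiction. □

Proposition 1 applies to $a_j=cj^{-\beta}$ for every $\beta>1/2$. Together with Theorem 1, it shows that similarity holds on these Zipfian graphs exactly when $\alpha\ge3$.

The fixed sequence in Proposition 1 may have arbitrarily large norm. Hence there is no constant $K$ for which Assumption 1 can be weakened to $\sigma\ge K\sqrt n$, even in the presence of Assumption 2.

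## 6 Conclusions

The similarity of HITS and INDEGREE on product graphs follows from the triangle inequality and the variance of a count. Assumption 2 is unnecessary, and Assumption 1 is the best possible lower bound on $\|h\|\|a\|$ for this conclusion. We do not claim that Assumption 1 is necessary for each individual choice of $h$ and $a$. It would be interesting to characterize exactly the parameters for which the two algorithms are similar.
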